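# Asymptotics for Reinforced Stochastic Processes on Hierarchical Networks with Agent-Dependent Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclinations $\mathbf Z_n$ and empirical means $\mathbf N_n$ of $N$ reinforced processes on a network with a single leading group. The known central limit theorems for this model require a common step size $r_n\sim cn^{-\gamma}$ with $1/2<\gamma\le1$. We give each agent its own deterministic step size $r_{nj}\sim c_jn^{-\gamma_j}$, $0<\gamma_j\le1$, with a polynomially small relative error when $\gamma_j=1$. The network still synchronizes almost surely. Let $\gamma$ be the largest exponent in the leading group. If $\gamma\le1/2$, the limit is $0$ or $1$. If $\gamma>1/2$, we prove a second-order limit theorem for $(\mathbf Z_n,\mathbf N_n)$ for every choice of the other parameters. The spectral gap $\kappa$ of a weighted Schur complement determines a phase transition. There is a joint stable central limit theorem for $\kappa>\gamma-1/2$, one with logarithmic factors for $\kappa=\gamma-1/2$, and an expansion with random amplitudes for $\kappa<\gamma-1/2$. Sufficiently fast agents fluctuate at their own rates. Neither irreducibility nor diagonalizability is assumed.

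*MSC:* 60F05, 60F15, 60K35; 91D30. *Keywords:* interacting urns, hierarchical network, multiple time scales, synchronization.

## 1. Introduction

In many social and biological systems, individuals repeat their past choices and imitate their neighbors. Together, these two mechanisms can drive a population to a common random state, a phenomenon called *synchronization*. Individuals also differ in how quickly they revise their opinions. This paper determines how such differences affect synchronization and the fluctuations around it.

The basic model of reinforcement is the Pólya urn. For urns with mean-field interaction, synchronization was proved in [10], and fluctuation theorems followed in [7, 6]. Aletti, Crimaldi and Ghiglietti [1] replaced the mean field by a nonnegative, column-normalized matrix $\mathbf W=[w_{hj}]$ on $\mathcal V=\{1,\dots,N\}$. Given $\mathcal F_n=\sigma(\mathbf Z_0,\mathbf X_1,\dots,\mathbf X_n)$, the actions $X_{n+1,j}\in\{0,1\}$ are independent, and

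$$
\mathbb P(X_{n+1,j}=1\mid\mathcal F_n)=\sum_h w_{hj}Z_{nh},\qquad Z_{n+1,j}=(1-r_{nj})Z_{nj}+r_{nj}X_{n+1,j}.\tag{1}
$$

Here $\mathbf Z_0\in[0,1]^N$, the step sizes $r_{nj}\in[0,1)$ are deterministic, and $\mathbf N_n=n^{-1}\sum_{k=1}^n\mathbf X_k$.

For a common step size $r_{nj}=r_n\sim cn^{-\gamma}$, $1/2<\gamma\le1$, and irreducible diagonalizable $\mathbf W$, central limit theorems (CLTs) were obtained in [1, 2]. First-order behavior and polarization for general common step sizes were studied in [3, 4]. The closest work is that of Yang, Jiang, Hu and Bai [17], who extended synchronization and the CLTs to hierarchical, non-diagonalizable networks. For $\gamma=1$ their CLTs require $\tau\le1-(2c)^{-1}$, where $\tau$ is the largest real part of an eigenvalue of $\mathbf W$ other than $1$.

Other variants also use the same step sizes for all agents. They include separate individual and collective rates [15], separate sampling and reinforcement networks [9], and switching environments [8]. The CLTs for two-time-scale stochastic approximation [14, 16] allow different step sizes, but concern an isolated attracting equilibrium. In (1) the equilibria form a segment and the limit is random. Moreover, the Perron projection of $\mathbf Z_n$, on which the proofs in [1, 2, 17] rest, is in general no longer a martingale when the step sizes differ.

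We allow $r_{nj}\sim c_jn^{-\gamma_j}$ with arbitrary $c_j>0$ and $\gamma_j\in(0,1]$, on any network with one leading group (Assumptions 2.1 and 2.2). Let $\gamma$ be the largest exponent among the leaders. Our contributions are the following.

a) *First-order synchronization.* The network synchronizes almost surely. From a nontrivial initial state, the limit lies in $(0,1)$ with positive probability exactly when $\gamma>1/2$. One slow leader is therefore enough to prevent almost sure polarization.

b) *Second-order asymptotics.* For $\gamma>1/2$ we treat all spectral regimes and any number of time scales. With a common step size, we recover the CLTs of [17], correct their constants for Jordan blocks of order at least three, and cover the range $\tau>1-(2c)^{-1}$. With different step sizes, a phase transition can occur even for $\gamma<1$, and a slower follower can synchronize more slowly.

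c) *Statistical inference.* Conditionally on a limit in $(0,1)$, we obtain a confidence interval for it whenever $\gamma>1/2$. When $\max_j\gamma_j=\gamma\in(1/2,1)$, we also obtain a test for $\mathbf W$ based on the actions.

Several tools are borrowed. Our martingale uses Kolmogorov's absolute probability sequences [13]. The elimination of fast variables adapts the decoupling idea of [14]. The division into three spectral regimes is classical for urns and stochastic approximation [12, 5, 18], and appears for mean-field urns in [7].

Section 2 gives the notation and assumptions, Section 3 the results, and Section 4 the proofs. Section 5 contains applications and examples. Technical lemmas are proved in the Appendix.

## 2. Notation and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $A^*$ for the conjugate transpose, and $s^A=\exp(A\log s)$. The symbols $O_2$ and $o_2$ refer to the $L^2$ norm, and $C$ denotes a constant that may change from line to line. For sets $S,F$ of agents, $A_{SF}$ is a submatrix of $A$, and $A_S$ consists of the rows in $S$. In particular, $I_S$ is the restriction to $S$. Set

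$$
P=\mathbf W^\top,\quad L=I-P,\quad R_{n,S}=\operatorname{diag}(r_{nj})_{j\in S},\quad R_n=R_{n,\mathcal V},\quad \mathsf C_S=\operatorname{diag}(c_j)_{j\in S}.
$$

**Assumption 2.1.** For each $j$ there are $c_j>0$ and $\gamma_j\in(0,1]$ with $n^{\gamma_j}r_{nj}\to c_j$. If $\gamma_j=1$, then $nr_{nj}-c_j=O(n^{-\delta_0})$ for some $\delta_0>0$.

**Assumption 2.2.** The stochastic matrix $P$ has exactly one closed communicating class $\mathcal G_1$.

Both are weaker than the corresponding assumptions of [17]. The second is necessary for synchronization from every initial state, since two closed classes may start at $0$ and $1$.

We call the agents of $\mathcal G_1$ *leaders* and the others *followers*. If a set $F$ omits a leader, then $P_{FF}$ has spectral radius less than one. Let $\pi$ be the stationary law of $P$, which is supported on $\mathcal G_1$. Put

$$
\gamma=\max_{j\in\mathcal G_1}\gamma_j,\qquad \beta=\gamma-\tfrac12,\qquad \bar c=\Big(\sum_{j:\gamma_j=\gamma}\pi_j/c_j\Big)^{-1}.
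$$

Thus the $\pi$-weighted harmonic mean of the step sizes is asymptotic to $\bar cn^{-\gamma}$.

**The slow system.** Fix a leader $o$ with $\gamma_o=\gamma$. Let $S=\{o\}\cup\{j:\gamma_j=1\}$ and $F=\mathcal V\setminus S$. Terms indexed by an empty set are omitted throughout. Let $H$ be the $N\times|S|$ matrix of hitting distributions on $S$, so that $H_S=I$ and $H_F=L_{FF}^{-1}P_{FS}$. Define

$$
\bar L=L_{SS}-P_{SF}H_F,\quad \Lambda=\mathsf C_S\bar L,\quad J=I+P_{\mathcal VF}L_{FF}^{-1}I_F,\quad
B=\begin{cases}\mathsf C_SJ_S,&\gamma=1,\\ \bar c\,e_o\pi^\top,&\gamma<1.\end{cases}
$$

The matrix $I-\bar L$ is the transition matrix of the $P$-chain observed on $S$. Hence $-\Lambda$ is a Markov generator with one closed class. The eigenvalue $0$ of $\Lambda$ is simple, with spectral projection $\Pi=\mathbf 1v^\top$, where $v$ is the probability vector proportional to $(\pi_j/c_j)_{j\in S}$. If $\gamma<1$, then row $o$ of $\bar L$ vanishes and $v=e_o$. Since $\pi_F^\top=\pi_S^\top P_{SF}L_{FF}^{-1}$, in both cases $\Pi B=\bar c\,\mathbf 1\pi^\top$.

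Let $\kappa>0$ be the smallest real part of a nonzero eigenvalue of $\Lambda$, with $\kappa=\infty$ if $S=\{o\}$. Let $\rho$ be the largest order of a Jordan block among the eigenvalues of real part $\kappa$, and let $\mathcal L$ be the set of those eigenvalues that attain it. With $\Pi_\lambda$ the spectral projection of $\lambda$, put

$$
T_\lambda=\frac{(\lambda I-\Lambda)^{\rho-1}\Pi_\lambda}{(\rho-1)!}\ne0\quad(\lambda\in\mathcal L),\qquad
K(s)=\begin{cases}s^\Lambda(I-\Pi),&0<s<1,\\-\Pi,&s\ge1.\end{cases}
$$

**The fast systems.** For each value $a<1$ taken by the exponents, let $\mathcal A=\{j:\gamma_j=a\}$ and $\mathcal B=\{j\ne o:\gamma_j<a\}$. Define

$$
\Lambda^{(a)}=\mathsf C_{\mathcal A}\big(L_{\mathcal{AA}}-P_{\mathcal{AB}}L_{\mathcal{BB}}^{-1}P_{\mathcal{BA}}\big),\qquad
B^{(a)}=\mathsf C_{\mathcal A}\big(I_{\mathcal A}+P_{\mathcal{AB}}L_{\mathcal{BB}}^{-1}I_{\mathcal B}\big).
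$$

The matrix $-\Lambda^{(a)}$ generates a possibly killed Markov chain. So $e^{-s\Lambda^{(a)}}$ converges exponentially fast to a limit $\Pi^{(a)}$, which is zero if $a\ne\gamma$. Let $\zeta=(\zeta_j)_{j:\gamma_j<1}$ be centered Gaussian, with independent blocks for distinct exponents and

$$
\operatorname{Cov}(\zeta_{\mathcal A})=\int_0^\infty\phi_a(s)\phi_a(s)^\top ds,\qquad \phi_a(s)=\big(e^{-s\Lambda^{(a)}}-\Pi^{(a)}\big)B^{(a)}.
$$

## 3. Main Results

### 3.1. Almost Sure Convergence of $(\mathbf Z_n,\mathbf N_n)_n$

**Theorem 3.1 (Synchronization).** *Under Assumptions 2.1 and 2.2, there is a random variable $Z_\infty\in[0,1]$ such that $\mathbf Z_n\to Z_\infty\mathbf 1$ and $\mathbf N_n\to Z_\infty\mathbf 1$ almost surely.*

The leaders evolve autonomously, so they determine $Z_\infty$. The slowest of them decides whether polarization is certain.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following hold.*

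(a) *If $\gamma\le1/2$, then $Z_\infty\in\{0,1\}$ almost surely.*

(b) *If $\gamma>1/2$ and $\mathbb P(\mathbf Z_{0,\mathcal G_1}\in\{\mathbf 0,\mathbf 1\})<1$, then $\mathbb P(0<Z_\infty<1)>0$.*

(c) *$Z_\infty$ has no atom in $(0,1)$.*

### 3.2. Central Limit Theorem for $(\mathbf Z_n,\mathbf N_n)_n$

Put $\sigma=\sqrt{Z_\infty(1-Z_\infty)}$. For a centered Gaussian vector $g$, stable convergence to $\sigma g$ means stable convergence to the kernel $\mathcal N(0,\sigma^2\operatorname{Cov}g)$. As in [1, 2, 17], such limits are degenerate on $\{\sigma=0\}$.

**Theorem 3.3 (Convergence Rate for $\kappa>\beta$).** *Under Assumptions 2.1 and 2.2, let $\gamma>1/2$ and $\kappa>\beta$. Let $(g,g')\in\mathbb R^N\times\mathbb R^N$ be centered Gaussian, independent of $\zeta$, with covariance $\int_0^\infty\Psi(s)\Psi(s)^\top ds$, where*

$$
\Psi(s)=\begin{pmatrix}s^{-\gamma}HK(s)B\\[2pt] s^{-\gamma}PH\int_0^1K(s/t)\,dt\,B+1_{\{\gamma=1,\ s<1\}}J\end{pmatrix}.
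$$

*Then, jointly and stably, $n^\beta(\mathbf N_n-Z_\infty\mathbf 1)\to\sigma g'$ and, for all $j$,*

$$
n^{\min(\beta,\gamma_j/2)}(Z_{nj}-Z_\infty)\to
\begin{cases}\sigma\zeta_j,&\gamma_j<2\beta,\\ \sigma(\zeta_j+g_j),&\gamma_j=2\beta<1,\\ \sigma g_j,&\text{otherwise.}\end{cases}
$$

*Each of these $2N$ limits has positive conditional variance on $\{\sigma>0\}$.*

In the next two theorems $\kappa\le1/2$, and for $\lambda\in\mathcal L$ we put

$$
\widehat H_\lambda=\begin{pmatrix}H\\(1-\lambda)^{-1}PH\end{pmatrix}.
$$

**Theorem 3.4 (Convergence Rate for $\kappa=\beta$).** *Under Assumptions 2.1 and 2.2, let $\gamma>1/2$, $\kappa=\beta$ and $t_n=n^\beta(\log n)^{1/2-\rho}$. Let $(g,g')$ be centered Gaussian, independent of $\zeta$, with covariance*

$$
\frac1{2\rho-1}\sum_{\lambda\in\mathcal L}(\widehat H_\lambda T_\lambda B)(\widehat H_\lambda T_\lambda B)^*.
$$

*This matrix is nonzero. Jointly and stably, $t_n(\mathbf N_n-Z_\infty\mathbf 1)\to\sigma g'$ and*

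$$
t_n(Z_{nj}-Z_\infty)\to\sigma g_j\quad(\gamma_j\ge2\beta),\qquad n^{\gamma_j/2}(Z_{nj}-Z_\infty)\to\sigma\zeta_j\quad(\gamma_j<2\beta).
$$

**Theorem 3.5 (Convergence Rate for $\kappa<\beta$).** *Under Assumptions 2.1 and 2.2, let $\gamma>1/2$, $\kappa<\beta$ and $t_n=n^\kappa(\log n)^{1-\rho}$. For $\lambda\in\mathcal L$, the limit $\Xi_\lambda=\lim_nn^\lambda T_\lambda\mathbf Z_{n,S}$ exists in $L^2$ and is almost surely nonzero on $\{\sigma>0\}$. Put*

$$
\begin{pmatrix}g_n\\g_n'\end{pmatrix}=\sum_{\lambda\in\mathcal L}n^{-\mathrm i\operatorname{Im}\lambda}\widehat H_\lambda\Xi_\lambda .
$$

*Then $t_n(\mathbf N_n-Z_\infty\mathbf 1)-g_n'\to0$ in $L^2$, and the following hold.*

(a) *If $\gamma_j>2\kappa$, or if $\gamma_j=2\kappa$ and $\rho\ge2$, then $t_n(Z_{nj}-Z_\infty)-g_{nj}\to0$ in $L^2$.*

(b) *If $\gamma_j=2\kappa$ and $\rho=1$, then $t_n(Z_{nj}-Z_\infty)-g_{nj}\to\sigma\zeta_j$ stably.*

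(c) *If $\gamma_j<2\kappa$, then $n^{\gamma_j/2}(Z_{nj}-Z_\infty)\to\sigma\zeta_j$ stably.*

**Remark 3.1.** Take a common step size. If $\gamma<1$, then $S=\{o\}$ and $\kappa=\infty$, and Theorem 3.3 gives [17, Theorem 3.5]. If $\gamma=1$, then $H=J=I$, $B=cI$, $\Lambda=cL$ and $\kappa=c(1-\tau)$. Theorems 3.3 and 3.4 then cover [17, Theorems 3.6 and 3.7].

Some constants differ. Expanding the matrix exponentials in a Jordan basis gives formulas (16) and (22) of [17] with $\binom{t+s}{t}$ in place of $(t+s)!$, and formula (19) there divided by $((\rho-1)!)^2$. The additional factorials come from the exponential series. They affect these formulas only for blocks of order at least three.

For $\gamma=1$, limit theorems for differences between agents follow by subtraction. For $\gamma<1$ the leading terms can cancel, and a finer result is needed. It uses the martingale $\widetilde Z_n$ of Theorem 4.1, a weighted average of the leaders' inclinations with deterministic weights.

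**Theorem 3.6 (Synchronization Rate).** *Under Assumptions 2.1 and 2.2, let $\gamma>1/2$ and $a=\max_j\gamma_j<1$.*

(a) *Suppose $a=\gamma$, as is always the case for irreducible $\mathbf W$. Then, jointly in $j$ and stably, $n^{\gamma_j/2}(Z_{nj}-\widetilde Z_n)\to\sigma\zeta_j$. Moreover,*

$$
\sqrt n\,L\mathbf N_n\to\mathcal N(0,\sigma^2\Omega\Omega^\top)\ \text{ stably},\qquad \Omega=I-P\theta\pi^\top,\quad \theta_j=1_{\{\gamma_j=\gamma\}}\bar c/c_j.
$$

*For $i\ne j$, both $n^{\min(\gamma_i,\gamma_j)/2}(Z_{ni}-Z_{nj})$ and $\sqrt n(N_{ni}-N_{nj})$ have stable Gaussian limits that are nondegenerate on $\{\sigma>0\}$.*

(b) *Suppose $a>\gamma$, and let $\mathcal A=\{j:\gamma_j=a\}$. Then, stably,*

$$
n^{\gamma-a/2}(\mathbf Z_{n,\mathcal A}-\widetilde Z_n\mathbf 1)\to\mathcal N\Big(0,\ \sigma^2\bar c^2|\pi|^2\int_0^\infty e^{-s\Lambda^{(a)}}\mathbf 1\big(e^{-s\Lambda^{(a)}}\mathbf 1\big)^\top ds\Big).
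$$

## 4. Proofs of Main Results

### 4.1. Proof Framework

Put $p_n=P\mathbf Z_n$ and $\xi_{n+1}=\mathbf X_{n+1}-p_n$. The $\xi_{n+1}$ are bounded martingale differences with conditional covariance $\operatorname{diag}(p_{nj}(1-p_{nj}))$. With $A_n=I-R_nL$ and $\Phi_{n,k}=A_{n-1}\cdots A_k$, equation (1) gives

$$
\mathbf Z_{n+1}=A_n\mathbf Z_n+R_n\xi_{n+1},\qquad \mathbf Z_n=\Phi_{n,l}\mathbf Z_l+\sum_{k=l}^{n-1}\widehat G(n,k)\xi_{k+1},\tag{2}
$$

where $\widehat G(n,k)=\Phi_{n,k+1}R_k$. We need two more kernels. For deterministic matrices $P_n\to P_{FF}$, let $A_n'=I-R_{n,F}(I-P_n)$, and for $k<n$ set

$$
G(n,k)=A'_{n-1}\cdots A'_{k+1}R_{k,F},\qquad q_j(n,k)=r_{kj}\prod_{l=k+1}^{n-1}(1-r_{lj}).\tag{3}
$$

Appendix A gives their properties. The first step is to find a substitute for the Perron projection.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, there are deterministic probability vectors $v_n$ on $\mathcal G_1$ such that $\widetilde Z_n=v_n^\top\mathbf Z_n$ satisfies*

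$$
\widetilde Z_{n+1}-\widetilde Z_n=u_n^\top\xi_{n+1},\qquad u_n=R_nv_{n+1},\qquad n^\gamma u_n\to\bar c\pi.
$$

*Moreover, $Z_{no}-\widetilde Z_n\to0$ almost surely. If $\gamma<1$, this difference is $O_2(n^{-\gamma/2}\sqrt{\log n})$.*

The second step separates the slow system from the fast ones.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, let $\gamma>1/2$ and $\alpha=\min(\beta,\kappa)$. There are an integer $m$, a number $\varepsilon>0$, deterministic matrices $P_n\to P_{FF}$ and $B_n\to B$, and random vectors $V_n$ and $\varrho_n=O_2(n^{-\alpha-\varepsilon})$ such that, for $n\ge m$,*

$$
(n+1)^\Lambda V_{n+1}-n^\Lambda V_n=n^\Lambda\big(n^{-\gamma}B_n\xi_{n+1}+n^{-1}\varrho_n\big),\tag{4}
$$

$$
V_n=(m/n)^\Lambda(I-\Pi)V_m+\sum_{k\ge m}K(k/n)\big(k^{-\gamma}B_k\xi_{k+1}+k^{-1}\varrho_k\big).\tag{5}
$$

*Let $Y_n=\sum_{k=m}^{n-1}G(n,k)\xi_{k+1,F}$, extended by zero on $S$. Then*

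$$
\mathbf Z_n-Z_\infty\mathbf 1=HV_n+Y_n+o_2(n^{-\alpha}),\tag{6}
$$

$$
\mathbf N_n-Z_\infty\mathbf 1=\frac1n\sum_{l=m}^{n-1}\big(PHV_l+J\xi_{l+1}\big)+o_2(n^{-\alpha}).\tag{7}
$$

The main terms are linear in $(\xi_k)$ with deterministic coefficients. By Lemma B.1, the CLTs then reduce to computing sums of products of these coefficients.

### 4.2. Detailed Proof

**Proof of Theorem 4.1.** Since the leaders are autonomous, we may assume $\mathcal V=\mathcal G_1$. All agents of $S$ then have exponent $\gamma$.

*Step 1: mixing.* Row $i$ of $\Phi_{n,k}$ is the law of the final position of a particle started at $i$. At each of the times $l=n-1,\dots,k$, a particle at $j$ makes a $P$-step with probability $r_{lj}$, and otherwise waits.

For large $l$ we have $r_{lo}\le1/2$ and $r_{lj}\ge c'r_{lo}$ for all $j$, with some $c'>0$. Consider $N$ consecutive intervals, on each of which $1\le\sum r_{lo}\le2$. In each interval the particle makes a step with probability at least $1-e^{-c'}$. So, with probability bounded below, it follows a shortest path to $o$ and makes its $p$th step by the end of the $p$th interval. It then waits at $o$ until the end with probability at least $e^{-4N}$.

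Column $o$ of the product over these intervals is therefore bounded below by a fixed $\eta>0$. Hence this product contracts total variation distances by the factor $1-\eta$. The convex hulls of the rows of $\Phi_{n,k}$ decrease with $n$, so they shrink to a point $v_k^\top$. For some $c_0>0$ and all $n\ge k\ge1$,

$$
|\Phi_{n,k}-\mathbf 1v_k^\top|\le C\omega(n,k),\qquad \omega(n,k)=\exp\Big(-c_0\sum_{l=k}^{n-1}l^{-\gamma}\Big).\tag{8}
$$

Also $v_k^\top=v_{k+1}^\top A_k$, which gives the martingale identity.

*Step 2: a bound on the coefficients.* Let $\mu_k=\mu_{k+1}A_k$, $k<n$, be probability row vectors, and put $f_k=\mu_{k+1}R_k$. Then

$$
\mu_{k,F}=\mu_{k+1,F}(I-R_{k,F}L_{FF})+f_{k,S}P_{SF}.
$$

Taking $P_n=P_{FF}$ in (3) and iterating, we obtain

$$
f_{k,F}=\mu_{n,F}G(n,k)+\sum_{k<l<n}f_{l,S}P_{SF}G(l,k).\tag{9}
$$

Choose $\mu_n=e_o^\top$. Since $|f_{l,S}|\le Cl^{-\gamma}$, Lemma A.1 yields

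$$
|e_o^\top\widehat G(n,k)|\le Ck^{-\gamma}\qquad(n>k\ge1).\tag{10}
$$

*Step 3: the limit of $n^\gamma u_n$.* Let $w_k$ be the probability vector proportional to $(\pi_jk^{\gamma_j}/c_j)_j$. Then $w_{k+1}-w_k=o(1/k)$ and $k^\gamma R_kw_{k+1}\to\bar c\pi$. Since $\pi^\top L=0$, the row vector $d_k=w_{k+1}^\top A_k-w_k^\top$ is $o(k^{-\gamma})$. Its entries sum to zero, and

$$
w_n^\top\Phi_{n,k}-w_k^\top=\sum_{l=k}^{n-1}d_l\Phi_{l,k}.
$$

Because $\sum_{l\ge k}l^{-\gamma}\omega(l,k)\le C$, (8) gives $v_k-w_k\to0$. Thus $k^\gamma u_{k,S}\to\bar c\pi_S$. Now apply (9) to $\mu_k=v_k^\top$ and let $n\to\infty$. By Lemma A.1,

$$
k^\gamma u_{k,F}^\top\to\bar c\,\pi_S^\top P_{SF}L_{FF}^{-1}=\bar c\,\pi_F^\top.
$$

*Step 4: the agent $o$.* By (2),

$$
Z_{no}-\widetilde Z_n=(e_o^\top\Phi_{n,l}-v_l^\top)\mathbf Z_l+\sum_{k=l}^{n-1}\big(e_o^\top\widehat G(n,k)-u_k^\top\big)\xi_{k+1}.
$$

If $\gamma<1$, take $l=n-\lceil c_0^{-1}n^\gamma\log n\rceil$. By (8) and (10), the first term is $O(1/n)$, and the squared coefficients sum to $O(n^{-\gamma}\log n)$. If $\gamma=1$, take $l=\lceil\sqrt n\rceil$; the two bounds become $O(n^{-c_0/2})$ and $O(n^{-1/2})$. Azuma's inequality and the Borel–Cantelli lemma complete the proof. ∎

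**Proof of Theorem 3.1.** The bounded martingale $\widetilde Z_n$ has a limit $Z_\infty$, and $Z_{no}\to Z_\infty$. For every $j$,

$$
Z_{nj}=Z_{0j}\prod_{k<n}(1-r_{kj})+\sum_{k<n}q_j(n,k)\big((P\mathbf Z_k)_j+\xi_{k+1,j}\big).
$$

The weights $q_j(n,k)$ tend to zero for fixed $k$, and their sum increases to one. Splitting at $k=\sqrt n$ shows that $\sum_kq_j(n,k)^2\le\max_kq_j(n,k)$ is bounded by a negative power of $n$. By Azuma's inequality, the noise term tends to zero almost surely.

The vector $x_j=\limsup_n|Z_{nj}-Z_\infty|$ therefore satisfies $x\le Px$ and $x_o=0$. The restriction of $P$ to $\mathcal V\setminus\{o\}$ has spectral radius less than one, so $x=0$. Finally,

$$
\mathbf N_n=\frac1n\sum_{l<n}(P\mathbf Z_l+\xi_{l+1})\to Z_\infty\mathbf 1\tag{11}
$$

by the martingale strong law. ∎

**Proof of Theorem 3.2.** (a) The series $\sum_{k,j}u_{kj}^2p_{kj}(1-p_{kj})$ has finite expectation. Since $p_{kj}(1-p_{kj})\to\sigma^2$ and $\sum_k|u_k|^2=\infty$, we must have $\sigma=0$.

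(b) A positive inclination stays positive, and an inclination below one stays below one. Start on the event that the leaders are neither all at $0$ nor all at $1$, and wait until all step sizes are positive. For $N$ steps let the leaders play $1$ whenever possible, and for $N$ further steps let them play $0$ whenever possible. This has positive probability, and by irreducibility it puts all their inclinations in $(0,1)$.

From then on, every finite sequence of their actions has positive conditional probability. Playing $1$ exactly when $Z_{nj}<1/2$ drives $Z_{nj}$ to $1/2$, uniformly in its starting value. Hence $\mathbb P(1/3\le\widetilde Z_l\le2/3)>0$ for all large $l$. Choose such an $l$ with $\sum_{k\ge l}|u_k|^2<1/9$, and apply Chebyshev's inequality conditionally on $\mathcal F_l$.

(c) For $\gamma\le1/2$ use (a). Otherwise apply Lemma B.2 to $Z_\infty=\widetilde Z_0+\sum_ku_k^\top\xi_{k+1}$. ∎

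**Proof of Theorem 4.2.** Fix $0<\delta<\min(\kappa,\delta_0,1/2)$ such that $2\delta<1-\gamma_j$ whenever $\gamma_j<1$. Put $\gamma_F=\max_{j\in F}\gamma_j$.

*Step 1: coordinates.* If $\gamma=1$, set

$$
D_n=0,\qquad \bar R_n=R_{n,S},\qquad \Gamma_n=\bar R_nI_S.
$$

If $\gamma<1$, let $\bar R_n$ be $R_{n,S}$ with its entry at $o$ replaced by zero, and set

$$
D_n=Z_{no}-\widetilde Z_n,\qquad \Gamma_n=\bar R_nI_S+e_ou_n^\top.
$$

In both cases $n\bar R_n$ converges, $n\bar R_n\bar L=\Lambda+O(n^{-\delta})$, $\Gamma_n=O(n^{-\gamma})$ and $D_n=O_2(n^{-\beta-\delta})$.

Let $U_n=\mathbf Z_{n,S}-D_ne_o$ and $E_n=\mathbf Z_{n,F}-H_FU_n$. Extending $E_n$ by zero, we have

$$
\mathbf Z_n=HU_n+E_n+D_ne_o.\tag{12}
$$

Put $y_n=\bar LU_n+D_nL_{So}$. Since $(LH)_S=\bar L$ and $(LH)_F=0$, equation (2) and Theorem 4.1 give

$$
U_{n+1}=U_n-\bar R_ny_n+\bar R_nP_{SF}E_n+\Gamma_n\xi_{n+1},\tag{13}
$$

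$$
E_{n+1}=A'_nE_n+R_{n,F}(\xi_{n+1,F}+b_n)-H_F\Gamma_n\xi_{n+1}.\tag{14}
$$

Here $n$ is large, and

$$
P_n=P_{FF}-R_{n,F}^{-1}H_F\bar R_nP_{SF},\qquad b_n=R_{n,F}^{-1}H_F\bar R_ny_n-D_nL_{Fo}.
$$

As $R_{n,F}^{-1}H_F\bar R_n=O(n^{-2\delta})$, we have $P_n\to P_{FF}$. Fix $m$ large enough that Lemma A.1 applies from time $m-1$ on, for exponents in $[-2,2]$.

*Step 2: removing $E_n$ from (13).* Define

$$
M_n=\sum_{l\ge n}\bar R_lP_{SF}A'_{l-1}\cdots A'_n,\qquad\text{so that}\qquad M_n=\bar R_nP_{SF}+M_{n+1}A'_n.
$$

We have $M_{n+1}R_{n,F}=\sum_{l>n}\bar R_lP_{SF}G(l,n)$. By Lemma A.1, the series converges and

$$
nM_{n+1}R_{n,F}\to\big(\lim_ll\bar R_l\big)P_{SF}L_{FF}^{-1}.
$$

In particular, column $j$ of $M_n$ is $O(n^{\gamma_j-1})$.

Set $V_n=U_n+M_nE_n-Z_\infty\mathbf 1$. Combining (13) and (14), we get

$$
V_{n+1}=(I-\Lambda/n)V_n+n^{-\gamma}B_n'\xi_{n+1}+\varrho_n'/n,
$$

where

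$$
B_n'=n^\gamma\big[(I-M_{n+1}H_F)\Gamma_n+M_{n+1}R_{n,F}I_F\big]\to B,
$$

$$
\varrho_n'=(\Lambda-n\bar R_n\bar L)U_n+\Lambda M_nE_n-nD_n\bar R_nL_{So}+nM_{n+1}R_{n,F}b_n.
$$

This is (4), with $B_n=(1+1/n)^\Lambda B_n'$ and

$$
\varrho_n=(1+1/n)^\Lambda\varrho_n'+n\big[(1+1/n)^\Lambda(I-\Lambda/n)-I\big]V_n.
$$

The last bracket is $O(n^{-2})$. Like $\Lambda$ and $\bar L$, it annihilates $\mathbf 1$. Writing $\widehat U_n=(I-\Pi)U_n$, we therefore have the pathwise bounds

$$
|b_n|\le C\big(n^{-\delta}|\widehat U_n|+|D_n|\big),\qquad |\varrho_n|\le C\big(n^{-\delta}|\widehat U_n|+|D_n|+|M_nE_n|\big).\tag{15}
$$

*Step 3: estimates.* Suppose that $\widehat U_n=O_2(n^{-a})$ with $0\le a<\alpha$. This holds for $a=0$. Iterating (14),

$$
E_n-Y_n=A'_{n-1}\cdots A'_mE_m+\sum_{k=m}^{n-1}G(n,k)b_k-\sum_{k=m}^{n-1}G(n,k)R_{k,F}^{-1}H_F\Gamma_k\xi_{k+1}.\tag{16}
$$

By Lemma A.1, the first term is $O(n^{-2})$ and the second is $O_2(n^{-a-\delta})$. The products $G(n,k)R_{k,F}^{-1}$ are bounded, so the third has second moment at most

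$$
C\sum_k|G(n,k)|k^{\gamma_F-2\gamma}\le Cn^{\gamma_F-2\gamma}\le Cn^{-2\beta-2\delta}.\tag{17}
$$

Lemma A.2 gives $Y_{nj}=O_2(n^{-\gamma_j/2})$, whence $M_nY_n=O_2(n^{-1/2-\delta})$. Consequently

$$
E_n-Y_n,\quad M_nE_n,\quad \varrho_n\qquad\text{are all }O_2(n^{-a-\delta}).\tag{18}
$$

In particular $V_n\to0$ in $L^2$. Sum the $(I-\Pi)$-component of (4) from $m$ to $n-1$, and its $\Pi$-component from $n$ to infinity. This proves (5).

For $0<\kappa'<\kappa$ we have

$$
|K(s)|\le C\min(1,s^{\kappa'}).\tag{19}
$$

So (5) and (18) give $V_n=O_2(n^{-a'})$ for every $a'<\min(a+\delta,\alpha)$. The same bound holds for $\widehat U_n=(I-\Pi)(V_n-M_nE_n)$. After finitely many repetitions we reach $a>\alpha-\delta/2$. Then (18) gives the bound on $\varrho_n$ with $\varepsilon=\delta/2$, and (12) gives (6).

Finally, the sums $\sum_{k<l<n}G(l,k)$ are bounded. By Lemma A.1, for each $\eta>0$ they converge to $L_{FF}^{-1}$ uniformly in $\eta n\le k\le(1-\eta)n$. Hence

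$$
\sum_{l=m}^{n-1}Y_{l,F}=L_{FF}^{-1}\sum_{k=m}^{n-1}\xi_{k+1,F}+o_2(\sqrt n).
$$

Together with (6) and the identity in (11), this proves (7). ∎

**Proof of Theorem 3.3.** Use (19) with $\beta<\kappa'<\min(\kappa,\gamma)$. The initial term and the terms $\varrho_k$ in (5) contribute $o_2(n^{-\beta})$ to (6) and (7). Thus

$$
n^\beta\begin{pmatrix}\mathbf Z_n-Z_\infty\mathbf 1-Y_n\\ \mathbf N_n-Z_\infty\mathbf 1\end{pmatrix}=n^{-1/2}\sum_{k\ge m}\Psi_{n,k}\xi_{k+1}+o_2(1),
$$

where

$$
\Psi_{n,k}=\begin{pmatrix}(k/n)^{-\gamma}HK(k/n)B_k\\ (k/n)^{-\gamma}PH\,\frac1n\sum_{l=m}^{n-1}K(k/l)B_k+n^{\gamma-1}1_{\{k<n\}}J\end{pmatrix}.
$$

Put $\Psi_{n,k}=0$ for $k<m$. The functions $s\mapsto\Psi_{n,\lceil ns\rceil}$ converge to $\Psi$ almost everywhere. They are dominated by $Cs^{-\gamma}\min(1,s^{\kappa'})$, so they converge in $L^2(0,\infty)$. This gives the limiting covariance. By uniform integrability, any set of $o(n)$ indices carries a vanishing part of the sum of squared coefficients. In particular, the largest coefficient tends to zero.

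For $a<\gamma$, Lemma A.2 gives the corresponding facts for $n^{a/2}Y_{n,\mathcal A}$, with covariance $\operatorname{Cov}(\zeta_{\mathcal A})$. For large $T$, its squared coefficients are concentrated, up to a small error, on $n-Tn^a\le k<n$. The arrays with larger exponent, and the array $n^{-1/2}\Psi_{n,k}$, have vanishing mass there. By the Cauchy–Schwarz inequality, all cross covariances tend to zero.

Lemma B.1 now gives the joint convergence. The three cases follow by comparing $n^{-\gamma_j/2}$ with $n^{-\beta}$; note that $j\in F$ and $\gamma_j\le2\beta$ imply $\gamma_j<\gamma$. The variances are positive because $\Psi(s)=-\bar cs^{-\gamma}\mathbf 1\pi^\top$ for $s>1$, and $B^{(a)}$ has full row rank. ∎

**Proof of Theorem 3.4.** As $s\to0$, the Jordan decomposition gives

$$
K(s)=s^\kappa|\log s|^{\rho-1}\Big(\sum_{\lambda\in\mathcal L}s^{\mathrm i\operatorname{Im}\lambda}T_\lambda+o(1)\Big).\tag{20}
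$$

The initial term, the terms $\varrho_k$, and the noise with $k\ge n$ contribute $O_2(n^{-\beta}(\log n)^{\rho-1})=o_2(1/t_n)$ to (6) and (7).

Put $x_{nk}=1+\log(n/k)$. In what remains of $t_n(\mathbf Z_n-Z_\infty\mathbf 1-Y_n,\ \mathbf N_n-Z_\infty\mathbf 1)$, the coefficient of $\xi_{k+1}$, $m\le k<n$, is

$$
(\log n)^{1/2-\rho}\,k^{-1/2}x_{nk}^{\rho-1}\Big(\sum_{\lambda\in\mathcal L}(k/n)^{\mathrm i\operatorname{Im}\lambda}\widehat H_\lambda T_\lambda B+\epsilon_{nk}\Big).
$$

Here $\epsilon_{nk}$ is bounded, and tends to zero when $k$ and $n/k$ both tend to infinity. For the upper block this is (20). For the lower block, apply (20) to $K(k/l)$ and use $n^{-1}\sum_{k<l<n}(l/n)^{-\lambda}\to(1-\lambda)^{-1}$, with dominating function $C(l/n)^{-\kappa}$. The terms with $l\le k$ and the term $J/n$ are absorbed in $\epsilon_{nk}$.

For real $t$, comparison with an integral gives

$$
(\log n)^{1-2\rho}\sum_{k=m}^{n-1}k^{-1}x_{nk}^{2\rho-2}(k/n)^{\mathrm it}\to\frac{1_{\{t=0\}}}{2\rho-1}.
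$$

Indices with $k$ or $n/k$ bounded contribute $o(1)$, so the errors $\epsilon_{nk}$ are negligible and the covariance is as stated. The largest coefficient is $O((\log n)^{-1/2})$. The mass on $k\ge n/2$ vanishes, which gives asymptotic orthogonality to the arrays of $Y_n$. Lemmas A.2 and B.1 prove the convergence.

It remains to find $\lambda$ with $T_\lambda B\ne0$. If $\gamma=1$, then $B$ has full row rank. If $\gamma<1$, then for $s<1$ the matrix $K(s)=s^\Lambda-\mathbf 1e_o^\top$ has zero row sums and nonnegative entries outside column $o$. Hence $|K(s)|\le C|K(s)e_o|$. By (20), $T_\lambda e_o\ne0$ for some $\lambda$. ∎

**Proof of Theorem 3.5.** *The expansion.* Let $\lambda$ be an eigenvalue with real part $\kappa$. Since $\kappa<\beta$ and $\varrho_n=O_2(n^{-\kappa-\varepsilon})$, (4) shows that $n^\Lambda\Pi_\lambda V_n$ converges in $L^2$. By (5), the components of $V_n$ belonging to eigenvalues with other real parts are $o_2(n^{-\kappa})$. Multiplying by $n^{-\Lambda}$ and using $T_\lambda n^\Lambda=n^\lambda T_\lambda$, we obtain

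$$
t_nV_n=\sum_{\lambda\in\mathcal L}n^{-\mathrm i\operatorname{Im}\lambda}\Xi_\lambda+o_2(1),\qquad \Xi_\lambda=\lim_nn^\lambda T_\lambda V_n.
$$

By (6) and $T_\lambda\mathbf 1=0$, this is the limit in the statement. Insert the expansion in (6) and (7), and use

$$
\frac1n\sum_{l=m}^{n-1}l^{-\lambda}(\log l)^{\rho-1}\sim\frac{n^{-\lambda}(\log n)^{\rho-1}}{1-\lambda}.
$$

With Lemmas A.2 and B.1 applied to $Y_n$, all the convergence statements follow.

*The amplitudes.* We may assume $\mathbb E\sigma^2>0$. The variables $\xi_{k+1,j}$ are orthogonal, and their variances are bounded below for $k\ge m_1$, say. By (2), the $L^2$ convergence of $n^\lambda T_\lambda\mathbf Z_{n,S}$ forces its coefficients to converge in $\ell^2$. Thus

$$
\Xi_\lambda=\mathbb E[\Xi_\lambda\mid\mathcal F_{m_1}]+\sum_{k\ge m_1}a_k\xi_{k+1},\qquad a_k=\lim_nn^\lambda T_\lambda I_S\Phi_{n,k+1}R_k.
$$

The matrix $R_k$ is eventually invertible. By Lemma B.2, it suffices to show that, for each large $l$, $n^\lambda T_\lambda I_S\Phi_{n,l}$ does not tend to zero.

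Choose $x=\Pi_\lambda x$ with $T_\lambda x\ne0$, and consider the deterministic sequence $\Phi_{n,l}Hx$, $n\ge l$. If $\gamma<1$, then $x_o=0$, and the sequence vanishes on $\mathcal G_1$. In either case, identities (4), (13), (14) and bounds (15) apply to it with $\xi=0$, $D_n=0$ and $Z_\infty$ replaced by $0$. Its initial values are $E_l=0$ and $V_l=x$.

Put $a=\kappa-\delta/2$ and $\chi_n=\max_{l\le k\le n}(k/l)^a|\widehat U_k|$. Lemma A.1, (14) and (15) give

$$
|M_kE_k|+|\varrho_k|\le Ck^{-\delta}(l/k)^a\chi_n\qquad(l\le k\le n),
$$

with $C$ independent of $l$ and $n$. Summing the $(I-\Pi)$-component of (4) and using (19) with $\kappa'=a$, we get $\chi_n\le C|x|+Cl^{-\delta}\chi_n$. Hence $\chi_n\le C|x|$ when $l$ is large. Applying $T_\lambda$ to (4) now yields

$$
\big|(n/l)^\lambda T_\lambda V_n-T_\lambda x\big|\le C|x|\sum_{k\ge l}(k/l)^{\delta/2}k^{-1-\delta}\le Cl^{-\delta}|x|.
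$$

Also $n^\kappa M_nE_n\to0$. So for large $l$, $n^\lambda T_\lambda U_n$ does not tend to zero, as required. ∎

**Proof of Theorem 3.6.** Here $S=\{o\}$, $H=\mathbf 1$, $\bar R_n=0$, $P_n=P_{FF}$ and $U_n=\widetilde Z_n$. By Theorem 4.1, (16) becomes

$$
\mathbf Z_{n,F}-\widetilde Z_n\mathbf 1=Y_{n,F}-\sum_{k=m}^{n-1}G(n,k)R_{k,F}^{-1}\mathbf 1u_k^\top\xi_{k+1}+O_2\big(n^{-\gamma/2}\sqrt{\log n}\big).\tag{21}
$$

(b) On $\mathcal A$, the first and last terms are $o_2(n^{a/2-\gamma})$. The matrices $n^{\gamma-a}R_{k,F}^{-1}\mathbf 1u_k^\top$ are bounded for $m\le k\le n$. For $k\sim n$, their $j$th row tends to $1_{\{j\in\mathcal A\}}\bar c\,\pi^\top/c_j$. By Lemma A.2, the coefficients of the sum in (21), restricted to $\mathcal A$ and multiplied by $n^{\gamma-a/2}$, have $a$-profile $\bar c\,e^{-s\Lambda^{(a)}}\mathbf 1\pi^\top$ in the sense of Appendix A. Apply Lemma B.1.

(a) By (17), the sum in (21) is $O_2(n^{-\gamma/2})$. So $Z_{nj}-\widetilde Z_n=Y_{nj}+o_2(n^{-\gamma_j/2})$ if $\gamma_j<\gamma$.

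Now let $\mathcal A=\{j:\gamma_j=\gamma\}$. No agent has exponent above $\gamma$, so the proof of (8) applies to the whole network. We also have

$$
\widehat G_F(l,k)=G(l,k)I_F+\sum_{k<i<l}G(l,i)P_{Fo}\,e_o^\top\widehat G(i,k).
$$

By (10) and Lemma A.1, $|\widehat G(l,k)|\le|G(l,k)|+Ck^{-\gamma}$. With $h=\lceil k^\gamma\rceil$, it follows that

$$
\sum_{k<l\le k+h}|\widehat G(l,k)|\le C.\tag{22}
$$

Some $l_0\in(k,k+h]$ therefore satisfies $|\widehat G(l_0,k)|\le Ck^{-\gamma}$. For $l\ge l_0$ we have $\widehat G(l,k)-\mathbf 1u_k^\top=(\Phi_{l,l_0}-\mathbf 1v_{l_0}^\top)\widehat G(l_0,k)$. Hence

$$
|\widehat G(l,k)-\mathbf 1u_k^\top|\le Ck^{-\gamma}\omega(l,k)\qquad(l\ge k+h).\tag{23}
$$

For rows $j\in\mathcal A$, (23) holds for all $l>k$. This follows from (22), the bound $q_j(l,i)\le Ck^{-\gamma}$ for $i\ge k$, and

$$
e_j^\top\widehat G(l,k)=q_j(l,k)e_j^\top+\sum_{k<i<l}q_j(l,i)\,e_j^\top P\widehat G(i,k).
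$$

Consider the coefficients $n^{\gamma/2}(\widehat G_{\mathcal A}(n,k)-\mathbf 1u_k^\top)$ of $n^{\gamma/2}(\mathbf Z_{n,\mathcal A}-\widetilde Z_n\mathbf 1)$. By (23), their squares over $k<n-Tn^\gamma$ sum to at most $Ce^{-2c_0T}+o(1)$. By Lemma A.2(b), they therefore have $\gamma$-profile $e^{-s\Lambda^{(\gamma)}}B^{(\gamma)}-\bar c\,\mathbf 1\pi^\top$. This function is square integrable, so $\bar c\,\mathbf 1\pi^\top=\Pi^{(\gamma)}B^{(\gamma)}$ and the profile equals $\phi_\gamma$. The initial term is negligible by (8). Joint convergence follows as in Theorem 3.3.

For the empirical means, (22) and (23) show that $\sum_{l>k}|L\widehat G(l,k)|$ is bounded. They also show that, for each $\eta>0$, its part with $l>(1+\eta)k$ tends to zero. By telescoping,

$$
\sum_{l>k}R_k^{-1}R_lL\widehat G(l,k)=I-R_k^{-1}\mathbf 1u_k^\top\to I-\theta\pi^\top.
$$

The matrices $R_k^{-1}R_l$ are bounded for $l>k$, and equal $I+O(\eta)+o(1)$ for $l\le(1+\eta)k$. Hence $\sum_{l>k}L\widehat G(l,k)\to I-\theta\pi^\top$. As in the proof of (7),

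$$
\sum_{l<n}L\mathbf Z_l=(I-\theta\pi^\top)\sum_{k<n}\xi_{k+1}+o_2(\sqrt n).
$$

By (11), $nL\mathbf N_n=\Omega\sum_{k<n}\xi_{k+1}+o_2(\sqrt n)$, and Lemma B.1 applies.

It remains to check nondegeneracy. If $\gamma_i<\gamma_j$, the limit for the inclinations is $\sigma\zeta_i$. If $\gamma_i=\gamma_j$, then $(e_i-e_j)^\top\phi_{\gamma_i}(0)=(e_i-e_j)^\top B^{(\gamma_i)}\ne0$. Finally, $\pi^\top P\theta=1$, so $\Omega$ is a projection onto $\pi^\perp$, the range of $L$. Write $e_i-e_j=L^\top x$. Then $x^\top\Omega\ne0$, which settles the empirical means. ∎

## 5. Statistical Inference

When the step sizes are known, the results give a confidence interval for $Z_\infty$ and a test of a proposed matrix $\mathbf W$. Below, $\dagger$ denotes the Moore–Penrose inverse.

**Corollary 5.1.** *Under the hypotheses of Theorem 3.2(b), the following hold in distribution, conditionally on $\{0<Z_\infty<1\}$.*

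(a) *For every value of $\kappa$,*

$$
\frac{\sqrt{2\beta}\;n^\beta(\widetilde Z_n-Z_\infty)}{\bar c\,|\pi|\sqrt{\widetilde Z_n(1-\widetilde Z_n)}}\to\mathcal N(0,1).
$$

(b) *If $N\ge2$ and $\max_j\gamma_j=\gamma<1$, then*

$$
\frac{n\,(L\mathbf N_n)^\top(\Omega\Omega^\top)^\dagger L\mathbf N_n}{N_{no}(1-N_{no})}\to\chi^2_{N-1}.
$$

*Proof.* For (a), apply Lemma B.1 to $Z_\infty-\widetilde Z_n=\sum_{k\ge n}u_k^\top\xi_{k+1}$. For (b), use Theorem 3.6(a) and $\operatorname{rank}\Omega=N-1$. Stable convergence permits both the conditioning and the random normalization. ∎

**Example 1 (A cascade with slow followers).** Let agent $1$ be the only leader, with exponent $\gamma\in(1/2,1)$. Each agent $j\ge2$ puts weight $w\in(0,1]$ on agent $j-1$ and weight $1-w$ on itself, and eventually has step size $c/n$. Then $\kappa=cw$ and $\rho=N-1$, so the transition occurs at $cw=\gamma-1/2$. For $N=2$ and $cw>\beta$,

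$$
n^\beta(Z_{n2}-Z_\infty)\to\mathcal N\Big(0,\ \sigma^2c_1^2\Big[\frac1{2\beta}+\frac1{2(cw-\beta)}\Big]\Big)\quad\text{stably}.
$$

**Example 2 (One slow leader).** Let $\gamma_o=1$ and $\gamma_j<1$ for all $j\ne o$, allowing $\gamma_j\le1/2$. Then $\kappa=\infty$, so there is no phase transition for any $\mathbf W$ satisfying Assumption 2.2. We obtain

$$
\sqrt n(Z_{no}-Z_\infty)\to\mathcal N\big(0,\ \sigma^2c_o^2|\pi|^2/\pi_o^2\big)\quad\text{stably}.
$$

## Appendix A. Technical results

The kernels are those of (3), with any deterministic $P_n\to P_{FF}$.

**Lemma A.1.** *There is a constant $C$ with the following property. For every $b>0$ there is $m_0$ such that, for $|a|\le b$ and $m_0\le k<n$,*

$$
\sum_{l=m_0}^{n-1}|G(n,l)|l^{-a}\le Cn^{-a},\qquad \sum_{l>k}|G(l,k)|l^{-a}\le Ck^{-a},\qquad |A'_{n-1}\cdots A'_k|\le C.
$$

*Moreover, for $a\in\mathbb R$ and $\eta>0$, as $k\to\infty$,*

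$$
\sum_{l>k}(k/l)^aG(l,k)\to L_{FF}^{-1},\qquad \sum_{l>(1+\eta)k}|G(l,k)|\to0.
$$

*Proof.* Fix an agent with exponent $\gamma_j<1$, and omit its index from $q$ and $r$. We first claim that

$$
\sum_{1\le l<n}q(n,l)(n/l)^a\to1,\qquad \sum_{l>k}q(l,k)(k/l)^a\to1.\tag{24}
$$

The first sum satisfies $s_{n+1}=(1+1/n)^a((1-r_n)s_n+r_n)$. It tends to one because $1/n=o(r_n)$. For the second, put $w_l=l^{\gamma_j-a}/c_j$. Then $w_l-(1-r_l)w_{l+1}\sim l^{-a}$. Multiply by $q(l,k)$ and sum over $l>k$. The left side telescopes to $r_kw_{k+1}\sim k^{-a}$, which proves (24).

Let $Q(n,k)=\operatorname{diag}(q_j(n,k))_{j\in F}$, and let $\mathcal P$ denote multiplication by $P_k$ at time $k$. Since $A'_k=I-R_{k,F}+R_{k,F}P_k$, we have the expansion in compositions of kernels

$$
G=\sum_{p\ge0}Q(\mathcal PQ)^p.\tag{25}
$$

Choose $\epsilon>0$ so small that $(1+\epsilon)\bar P$ has spectral radius less than one, where $\bar P=P_{FF}+\epsilon\mathbf 1\mathbf 1^\top$. From some $m_0$ on, the entries of $P_k$ are bounded in modulus by those of $\bar P$, and the sums in (24) are at most $1+\epsilon$ for $a=\pm b$. By convexity, the latter bound holds for all $|a|\le b$.

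The weighted row and column sums of the $p$th term of (25) are then bounded entrywise by $(1+\epsilon)^{p+1}\bar P^p$. This gives the first two inequalities, with $C$ independent of $b$. The third holds because $A_k'$ has norm at most one in the supremum norm weighted by the Perron vector of $\bar P$.

By (24), the weighted column sum of the $p$th term tends to $P_{FF}^p$. Dominated convergence gives the first limit. In the second, the limit superior is at most $C(1+\eta)^{-b}$ for every $b$. ∎

An array $f_n(k)$, $m\le k<n$, extended by zero, has *$a$-profile* $\phi$ if the functions $s\mapsto n^{a/2}f_n(n-\lceil sn^a\rceil)$ converge to $\phi$ in $L^2(0,\infty)$. This rescaling is an isometry. Hence $\sum_kf_n(k)f_n(k)^\top\to\int\phi\phi^\top$, and any $o(n^a)$ indices carry vanishing squared mass.

**Lemma A.2.** *Let $m$ be large.*

(a) *For $i\in F$, $\sum_{k=m}^{n-1}|e_i^\top G(n,k)|^2=O(n^{-\gamma_i})$. For an exponent $a<1$ with $a\ne\gamma$, the array $n^{a/2}G_{\mathcal A}(n,k)I_F$ has $a$-profile $e^{-s\Lambda^{(a)}}B^{(a)}$.*

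(b) *If $a=\gamma=\max_j\gamma_j<1$ and $T>0$, then $n^{a/2}\widehat G_{\mathcal A}(n,k)1_{\{k\ge n-Tn^a\}}$ has $a$-profile $e^{-s\Lambda^{(a)}}B^{(a)}1_{\{s\le T\}}$.*

*Proof.* (a) Take $\epsilon$ and $\bar P$ as above. By (24) and the Schur test, each $q_j$ with $\gamma_j<1$ has norm at most $1+\epsilon$ on $\ell^2([m,\infty))$.

Let $\gamma_i=a$. The sums $s_n=\sum_kq_i(n,k)^2$ obey $s_{n+1}=(1-r_{ni})^2s_n+r_{ni}^2$, so $n^as_n\to c_i/2$. Pointwise convergence and convergence of norms show that $n^{a/2}q_i(n,\cdot)$ has profile $c_ie^{-c_is}$. Entry $(i,j)$ of the $p$th term of (25), multiplied by $n^{a/2}$, has $\ell^2$ norm at most $C(1+\epsilon)^p(\bar P^p)_{ij}$. This proves the bound, and allows profiles to be computed term by term.

Suppose that $f_n$ has profile $\phi$. We claim that $\sum_lf_n(l)q_j(l,\cdot)$ has profile

$$
\phi\quad\text{if }\gamma_j<a,\qquad \phi*(c_je^{-c_j\cdot})\quad\text{if }\gamma_j=a,\qquad 0\quad\text{if }a<\gamma_j<1.
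$$

By the norm bound, it suffices to take $f_n(l)=n^{-a/2}\phi((n-l)/n^a)$, with $\phi\ge0$ continuous and compactly supported in $(0,\infty)$.

If $\gamma_j>a$, Minkowski's inequality bounds the norm by $Cn^{(a-\gamma_j)/2}\to0$. Suppose $\gamma_j\le a$. For $k\sim n$, the measure $q_j(\cdot,k)$ has mass tending to one, and its image under $l\mapsto(l-k)/n^{\gamma_j}$ converges to the exponential law of rate $c_j$. This gives the claimed limits pointwise. The rescaled functions are nonnegative and uniformly bounded, with integrals at most $\int\phi+o(1)$. Their limit has integral $\int\phi$. Scheffé's lemma gives convergence in $L^1$, and hence in $L^2$. The claim follows.

Multiplication by $P_k$ acts on profiles as multiplication by $P_{FF}$. Let $\mathcal U=\mathcal A\cup\mathcal B$, and let $\Theta$ be diagonal, with entries $1/c_j$ on $\mathcal A$ and $0$ on $\mathcal B$. By (25), the profile vanishes in the columns outside $\mathcal U$. On $\mathcal U$, its Laplace transform at $z>0$ consists of the $\mathcal A$-rows of

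$$
\sum_{p\ge0}(I+z\Theta)^{-1}\big[P_{\mathcal{UU}}(I+z\Theta)^{-1}\big]^p=(L_{\mathcal{UU}}+z\Theta)^{-1}.
$$

Block inversion identifies these rows with $(zI+\Lambda^{(a)})^{-1}B^{(a)}$, which proves (a).

(b) The kernel $\widehat G$ has the expansion (25), with $\mathcal V$ in place of $F$ and $P$ in place of $P_k$. Restrict all kernels to $[n-Tn^a,n]$, and multiply their values at $(l,k)$ by $e^{-(l-k)/n^a}$. This operation respects composition.

The modified $q_o$ has norm at most $c_o/(c_o+1)+o(1)$, and the other modified kernels have norm at most $1+o(1)$. Multiplying row $o$ of $P$ by a number below one gives a matrix of spectral radius less than one. So the modified series converges in $\ell^2$, uniformly in large $n$. The weight is at least $e^{-T}$ on the window, so the original series does too. The termwise computation in (a) applies, now with $\mathcal U=\mathcal V$. ∎

## Appendix B. Some auxiliary results

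**Lemma B.1.** *Let $a_{nk}$ be deterministic real matrices with $\sup_k|a_{nk}|\to0$ and $\sum_ka_{nk}a_{nk}^\top\to\Sigma$. Then $\sum_ka_{nk}\xi_{k+1}\to\mathcal N(0,\sigma^2\Sigma)$ stably.*

*Proof.* We use [11, Corollary 3.1]. It concerns square-integrable martingale difference arrays with nested filtrations that satisfy the conditional Lindeberg condition. If the sums of conditional variances converge in probability to a finite random variable $\eta^2$, then the row sums converge stably to $\mathcal N(0,\eta^2)$.

Truncate the series at increasing indices $k_n$ so that the remainders vanish in $L^2$. The increments tend to zero uniformly, which gives the Lindeberg condition. By Theorem 3.1,

$$
\sum_{k\le k_n}a_{nk}\operatorname{diag}\big(p_{kj}(1-p_{kj})\big)a_{nk}^\top\to\sigma^2\Sigma\quad\text{almost surely}.
$$

The Cramér–Wold device completes the proof. ∎

**Lemma B.2.** *Let $\Xi=\Xi^0+\sum_{k\ge m}a_k\xi_{k+1}$, where $\Xi^0\in L^2(\mathcal F_m)$ and the $a_k$ are deterministic complex matrices. Suppose that $\sum_k|a_k|^2<\infty$ and that infinitely many $a_k$ are nonzero. Then $\mathbb P(\Xi=z,\ \sigma>0)=0$ for every $z$.*

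*Proof.* For $n\ge m$ put

$$
s_n=\big|\mathbb E[\Xi-z\mid\mathcal F_n]\big|^2+\sum_{k\ge n}|a_k|^2>0,\qquad \vartheta_n=\mathbb E\Big[\inf_{k\ge n}\min_jp_{kj}(1-p_{kj})\,\Big|\,\mathcal F_n\Big].
$$

Orthogonality gives $\mathbb E[|\Xi-z|^2\mid\mathcal F_n]\ge\vartheta_ns_n$. Since the $\xi_k$ are bounded, Burkholder's inequality gives $\mathbb E[|\Xi-z|^4\mid\mathcal F_n]\le Cs_n^2$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(\Xi\ne z\mid\mathcal F_n)\ge\vartheta_n^2/C.
$$

The left side tends to $1_{\{\Xi\ne z\}}$, and $\vartheta_n\to\sigma^2$ in $L^1$. Hence $1_{\{\Xi\ne z\}}\ge\sigma^4/C$ almost surely. ∎
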